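# Robust Fair $k$-Median and $k$-Means with Group Membership Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is *robust fair* if every cluster keeps a prescribed share of each group after an adversary changes a budgeted number of group labels. Duppala, Luque, Dickerson, and Esmaeili introduced this requirement and approximated the $k$-center objective under it. We give the first polynomial-time constant-factor approximations for robust fair $k$-median and $k$-means, with the same small fairness violation as their algorithm. On every instance, the ratio is bounded in terms of the proportion bounds alone. It does not depend on the number of points, the number of clusters, or the noise. For $k$-median the ratio is an absolute constant for two groups, and for any number of groups when the tolerances are proportional to the noise. The $k$-median result extends to every fixed system of linear constraints on a cluster's group counts, with arbitrary nonnegative right-hand sides. We also show that no single constant works for all such systems unless P = NP.

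## 1 Introduction

Clustering is often used to decide which people are treated alike, so the demographic composition of the clusters matters. The most studied fairness requirement asks that each group's share of each cluster lie between given bounds (Chierichetti et al., 2017; Bercea et al., 2019; Bera et al., 2019). If the group labels are correct and a small additive violation is allowed, then $k$-center, $k$-median, and $k$-means all have constant-factor approximations under this requirement.

Labels are often self-reported or predicted, and some of them are wrong. Duppala et al. (2024) therefore require fairness for every labeling in an uncertainty set, which is specified by error budgets for each group. They give a 3-approximation for $k$-center. To our knowledge, no polynomial-time constant-factor approximation has been published for $k$-median or $k$-means in this model, even for two groups.

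The difficulty is that each robust cluster must hold a reserve of every group. Opening a center uses up part of a limited supply, so some centers may have to be closed. For $k$-center, nearby clusters can be merged at a constant-factor loss. For a sum of distances, closing a center may move a very large cluster in order to release a few points. The alternative is to fetch those points from elsewhere, and the natural linear program (LP) misjudges this choice by an unbounded factor.

We obtain the following approximation ratios. Here $\ell$ is the number of groups and $l_{\min}$ is the smallest lower proportion bound.

| Instances | $k$-median | $k$-means |
|---|---|---|
| Two groups, any bounds, any noise | $O(1)$ | $O(1/l_{\min})$ |
| Any $\ell$, tolerances proportional to the noise | $O(1)$ | $O(\ell/l_{\min})$ |
| Any bounds, one common noise parameter | $O(\ell)$ | $O(\ell^2/l_{\min})$ |
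| Any noise, bounds that are multiples of $1/Q$ | $O(\ell^2Q)$ | $O(\ell^5Q^2/l_{\min})$ |

The second row includes the setting of the main experiments of Duppala et al. In all rows the algorithm is deterministic, opens at most $k$ centers, and misses each robust constraint by less than two points. Its running time is polynomial even when $\ell$ and the bounds are part of the input.

**Outline and Contributions.** Section 2 reviews related work, and Section 3 recalls the noise model. Section 4 states the problem for general linear constraints. Section 5 gives the algorithm, which rests on two ideas. First, we let clusters buy or discard points, at a price determined by their distance to the centers that the LP partly closes. If this repair is expensive, it yields a cutting plane. Second, if the repair is cheap, a single set of closures replaces the purchases of all groups at once. We prove this by truncating dual prices. Section 5.2 gives two negative results. All proofs are in the appendix.

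Our contribution is theoretical. The algorithm uses the ellipsoid method, and we have not optimized its constants. We leave open whether one absolute constant is achievable on all robust fair instances.

## 2 Additional Related Work

Esmaeili et al. (2020) model uncertain labels by probabilities and obtain fairness in expectation. Chhabra et al. (2023) study label attacks empirically. With correct labels, Dai et al. (2022) obtain an $O(\log k)$-approximation for fair $k$-median with no violation in time $n^{O(\ell)}$. Vakilian (2026) obtains the same ratio for pairwise fairness, and Funk et al. (2026) add constraints on the centers. Cheng et al. (2026) approximate fractional Euclidean $k$-means under arbitrary *homogeneous* linear constraints. Homogeneous constraints survive when a cluster is scaled down, but robust constraints do not. General frameworks for constrained clustering, such as that of Goyal et al. (2020), take time exponential in $k$.

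The simplest inhomogeneous constraint is a lower bound on cluster size. Svitkina (2010), Ahmadian and Swamy (2012), and Li (2019) give constant factors for lower-bounded facility location by reducing it to capacitated facility location. Arutyunova and Schmidt (2021) transfer these results to $k$-median and give a bicriteria result for $k$-means. Rösner and Schmidt (2018) combine lower bounds with fairness for $k$-center. Like Svitkina, we first build nearly feasible clusters and then treat closing a center as a source of supply. Her reduction handles a single resource of which more is always better. In our problem, adding a point helps some constraints and hurts others.

We also use the filtering of Charikar et al. (2002), the round-or-cut method (Carr et al., 2000; An et al., 2017), a coloring theorem of Asinowski et al. (2013), and a smoothing step in the style of Lasry and Lions (1986).

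## 3 Preliminaries and the Noise Model

### 3.1 Preliminaries

Let $\mathcal P$ be a set of $n$ points with a metric $d$, where points may coincide. Let $w=d^p$, with $p=1$ for $k$-median and $p=2$ for $k$-means. We assume that $w$ is rational. In both cases
$$w(i,j)\le 2w(i,i')+2w(i',j).\tag{1}$$
A solution consists of at most $k$ centers $S\subseteq\mathcal P$ and an assignment $\phi:\mathcal P\to S$. Its cost is $\sum_j w(j,\phi(j))$. For Euclidean $k$-means, restricting the centers to $\mathcal P$ loses a factor of at most 2.

Each point $j$ has a group, or color, $\chi(j)\in\mathcal H=\{1,\dots,\ell\}$. The *count vector* of a cluster lists its number of points of each color. For a vector $v$, write $v(X)=\sum_{h\in X}v_h$, $|v|=\sum_h v_h$, and $\|v\|=\max_h|v_h|$. Inequalities and minima of vectors are coordinatewise. The unit vectors are $e_h$, the all-ones vector is $\mathbf 1$, and $a_+=\max(a,0)$.

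A *configuration* places vectors $v_i\in\mathbb R^\ell_{\ge0}$ at points $i$, with the same color totals as the data. The data form the configuration $v^{\mathcal P}$. Define
$$\operatorname{Tr}(v,v')=\min\Big\{\sum_{i,j}w(i,j)|F_{ij}| : F_{ij}\in\mathbb R^\ell_{\ge0},\ \sum_jF_{ij}=v_i,\ \sum_iF_{ij}=v'_j\Big\}.$$
Thus $\operatorname{Tr}(v^{\mathcal P},v)$ is the least cost of a fractional assignment with count vectors $v$. The function $\operatorname{Tr}^{1/p}$ is a Wasserstein distance and satisfies the triangle inequality.

### 3.2 The Noise Model of Duppala et al.

Each color has proportion bounds with $0<l_h\le|\chi^{-1}(h)|/n\le u_h<1$. It also has integer noise parameters $m_h^-,m_h^+\ge0$ that satisfy
$$m_h^+\le\sum_{g\ne h}m_g^-,\qquad m_h^-\le\sum_{g\ne h}m_g^+.\tag{2}$$
The uncertainty set contains every recoloring in which each color $h$ loses at most $m_h^-$ points and gains at most $m_h^+$ points. A solution is *robust fair* if, under each such recoloring, the share of every color $h$ in every nonempty cluster lies in $[l_h,u_h]$. It is *$\lambda$-violating* if these shares lie in $[l_h-\lambda,u_h+\lambda]$.

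Duppala et al. (2024, Lemma 5.1) prove that a solution is robust fair exactly when the count vector $v$ of each nonempty cluster satisfies
$$l_h|v|+m_h^-\ \le\ v_h\ \le\ u_h|v|-m_h^+\qquad\text{for all }h\in\mathcal H.\tag{3}$$
Their $k$-center algorithm has violation $\lambda=2/m^-(\mathcal H)$.

## 4 Problem Statement

We solve a more general problem. The input includes a rational matrix $A$ with $\ell$ columns and a rational vector $b\ge0$. For $y\ge0$, let
$$K_y=\{v:Av\ge yb\},\qquad K=K_1.$$
We assume $K_0\subseteq\mathbb R^\ell_{\ge0}$, which can be ensured by adding rows. A solution is feasible if every nonempty cluster has its count vector in $K$. The sets $K_y$ shrink as $y$ grows, and $K_y+K_{y'}\subseteq K_{y+y'}$. In particular, merging clusters preserves feasibility.

We assume that a feasible solution exists and write OPT for the least cost of one. A solution is *feasible up to rounding* if, for each nonempty cluster, there is a $v\in K$ such that the color counts and the size of the cluster are the numbers $v_h$ and $|v|$ rounded up or down.

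Let $B=\min_{v\in K}|v|$. For $k$-means only, we assume that there is a number $\rho$ with $|v|\le\rho v_h$ for all $v\in K_0$ and all $h$.

For robust fair clustering, $B$ is the least size of a nonnegative real vector satisfying (3), and $\rho=1/l_{\min}$. The rows of $A$ are
$$a_h^-=e_h-l_h\mathbf 1,\qquad a_h^+=u_h\mathbf 1-e_h,\qquad a_0=\mathbf 1,$$
with right-hand sides $m_h^-$, $m_h^+$, and $B$. For $X\subseteq\mathcal H$, put
$$\eta_1(X)=u(X)+l(X^c)-1,\qquad \eta_2(X)=B\eta_1(X)+m^-(X^c)-m^+(X).$$
The count of the colors in $X$ is limited both by their own upper bounds and by the lower bounds of the other colors. The sign of $\eta_1(X)$ says which limit is tighter in a very large cluster, and the sign of $\eta_2(X)$ says which is tighter in a smallest one. We call the instance *aligned* if $\eta_1(X)\eta_2(X)\ge0$ for all $X$.

**Proposition 4.1.** *A robust fair instance is aligned in each of the following cases.*

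1. *There are two colors.*
2. *There are a probability vector $\bar r$ and an $\varepsilon>0$ with $l_h=\bar r_h-\varepsilon m_h^-$ and $u_h=\bar r_h+\varepsilon m_h^+$ for all $h$.*
3. *The lower proportion bounds imply the upper ones, that is, $u_h\ge1-\sum_{g\ne h}l_g$ for all $h$.*

## 5 Algorithm and Theoretical Analysis

We begin with the one property of the constraints that the analysis needs. Let $\Pi=\{A^{\mathsf T}\alpha:\alpha\ge0\}$ be the dual cone of $K_0$. It contains $\mathbb R^\ell_{\ge0}$. We view $\pi\in\Pi$ as a vector of prices for the colors. By LP duality, the cheapest feasible cluster has price
$$\sigma(\pi)=\min_{v\in K}\langle\pi,v\rangle=\max\{\langle b,\alpha\rangle:\alpha\ge0,\ A^{\mathsf T}\alpha=\pi\}.$$
The next definition asks that prices can be capped at any level $r$ in a Lipschitz way, with control over the part that is removed.

**Definition.** Let $L,\gamma\ge1$. The constraints are *$(L,\gamma)$-truncatable* if there are a map $\Theta:\Pi\times(0,\infty)\to\Pi$, finitely many 1-Lipschitz functions $f_a:\Pi\to\mathbb R_{\ge0}$, and weights $c_a\ge0$ with the following properties.

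- **(T1)** $\|\Theta(\pi,r)\|\le Lr$ and $\|\Theta(\pi,r)-\Theta(\pi',r')\|\le L(\|\pi-\pi'\|+|r-r'|)$.
- **(T2)** $\sum_ac_af_a(\pi)\le\gamma\,\sigma(\pi)$ and $\sum_ac_a\le\ell LB$.
- **(T3)** For all $z\in[0,1]$ and $v\in K_{1-z}$, with $\Theta=\Theta(\pi,r)$,
$$\sigma(\pi)-\langle\pi,v\rangle\ \le\ \sigma(\Theta)-\langle\Theta,v\rangle+z\sum_ac_a\big(f_a(\pi)-r\big)_+.$$

Let $H(A)$ be the largest $\ell_\infty$ operator norm of $(A_J^{\mathsf T})^{-1}$, over all sets $J$ of $\ell$ independent rows. Let $L(A)=H(A)\cdot\max_h\sum_a|A_{ah}|$.

**Lemma 5.1.** *For every $b\ge0$, the constraints are $(L(A),1)$-truncatable. For robust fair constraints whose proportion bounds are multiples of $1/Q$, with $Q$ an integer, $L(A)=O(\ell^2Q)$.*

Robust fair constraints also have bounds that do not involve $Q$. When all noise parameters are positive, let $\nu=m_{\max}/m_{\min}$ be the ratio of the largest to the smallest.

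**Lemma 5.2.** *Aligned robust fair constraints are $(O(1),1)$-truncatable. All robust fair constraints with positive noise parameters are $(O(\nu),\ell\nu)$-truncatable.*

### 5.1 Our Algorithm: RobustSum

Suppose that the constraints are $(L,\gamma)$-truncatable, and put $\beta=1/(48\gamma)$. The algorithm uses $\gamma$, but it never computes $\Theta$.

**The relaxation.** Let $S_0$ be the centers of a constant-factor approximation for the unconstrained problem (Gupta and Tangwongsan, 2008). For a cost guess $Z$, the program LP$(Z)$ has variables $x_{c,j}$ and $y_c$ for $c\in S_0$ and $j\in\mathcal P$. Its constraints are
$$\sum_cx_{c,j}=1,\qquad 0\le x_{c,j}\le y_c\le1,\qquad \sum_jx_{c,j}e_{\chi(j)}\in K_{y_c},\qquad \sum_{c,j}w(c,j)x_{c,j}\le Z.$$

Move each cluster of an optimal solution to the point of $S_0$ nearest to its center. A point $j$ with optimal center $o$ then travels at most $2d(j,o)+d(j,S_0)$, and clusters only merge. So LP$(Z^\circ)$ has an integral solution for some $Z^\circ=O(\mathrm{OPT})$. We fix this solution, call its assignment $x^\circ$, and take $Z^\circ$ to be its cost.

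**Sites.** Given a solution $(x,y)$ of LP$(Z)$, let $g_j=\sum_cw(c,j)x_{c,j}$ and $R_j=(g_j/\beta)^{1/p}$. Scan the points in nondecreasing order of $g_j$. Make $j$ a *site* unless an earlier site is within distance $2R_j$ of it. Let $V$ be the set of sites. Attach each $c\in S_0$ to a nearest site, and let $S_0(i)$ be the set attached to site $i$. Define
$$v_i=\sum_{c\in S_0(i)}\sum_jx_{c,j}e_{\chi(j)},\qquad z_i(x')=\sum_{c\notin S_0(i)}x'_{c,i},\qquad z_i=z_i(x).$$
The linear function $z_i(\cdot)$ measures the extent to which site $i$ is closed. Let $\Delta_i=\min_{j\in V\setminus\{i\}}w(i,j)$, with $\Delta_i=0$ if $|V|=1$. Let $Z_1=64Z/\beta$.

**Lemma 5.3.** *The sites have the following properties.*

1. *$|V|\le k$, and every site has $z_i\le\beta$ and $v_i\in K_{1-z_i}$.*
2. *$\operatorname{Tr}(v^{\mathcal P},v)\le16Z/\beta$ and $\sum_iz_i|v_i|\Delta_i\le40Z$.*
3. *If $Z\ge Z^\circ$, there is a configuration $v^\circ$ on $V$ with $\operatorname{Tr}(v,v^\circ)\le Z_1$ such that every site has $v_i^\circ\in K$ or $z_i(x^\circ)=1$.*

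**Repair.** The case $z(V)<1/12$ is easy, and Algorithm 1 treats it separately. Assume now that $z(V)\ge1/12$. Let $D$ be the shortest-path metric of the complete graph on $V$ with edge lengths $w$. Define
$$r_i=\min\{r:z(\{j:D(i,j)\le r\})\ge1/12\},\qquad \mathcal B_i=\{j:D(i,j)<r_i\}.$$
Then $r_i>0$, $z(\mathcal B_i)<1/12$, and $|r_i-r_j|\le D(i,j)\le w(i,j)$.

A *flow* $F$ has a vector $F_{ij}\in\mathbb R^\ell_{\ge0}$ for each ordered pair of distinct sites. Write $w(F)=\sum_{i,j} w(i,j)|F_{ij}|$ and $\partial_iF=\sum_j(F_{ji}-F_{ij})$. The *repair LP* makes all sites feasible, and it lets site $i$ buy or discard points at unit price $r_i$:
$$W=\min\Big\{w(F)+\sum_ir_i\|q_i\|_1\ :\ q_i\in\mathbb R^\ell,\ \ \sum_jF_{ij}\le v_i,\ \ v_i+\partial_iF+q_i\in K\Big\}.$$
For an optimal $(F,q)$, let
$$\kappa_i=r_i\|q_i\|_1+\sum_jw(i,j)(|F_{ij}|+|F_{ji}|)$$
be the cost incurred at site $i$. If $W$ is large, then $x^\circ$ must close sites near a constant fraction of this cost, while $x$ does not.

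**Lemma 5.4.** *If $W>12Z_1$, then $x$ violates the inequality*
$$\sum_{i\in V}\Big\lceil\frac{|V|\kappa_i}{W}\Big\rceil\sum_{j\in\mathcal B_i}z_j(x')\ \ge\ \frac{|V|}{4}.\tag{4}$$
*If also $Z\ge Z^\circ$, then $x^\circ$ satisfies it.*

**Closing sites.** If $W$ is small, we replace the fractional closures $z$ by a set $T$. The next lemma gives a cheap $T$ that dominates $z$ on all nearly Lipschitz functions simultaneously. This is why one set can serve every color.

**Lemma 5.5.** *In polynomial time one can find $T\subseteq V$ with $\sum_{t\in T}|v_t|\Delta_t\le\frac4\beta\sum_iz_i|v_i|\Delta_i$ and the following property. If $f,\tau:V\to\mathbb R_{\ge0}$ satisfy $|f_i-f_j|\le2w(i,j)+\tau_i$ for all $i,j$, then*
$$\sum_{i\in V}z_i(f_i-96r_i)_+\ \le\ 24\beta\Big(\sum_{t\in T}f_t+\sum_{i\in V}\tau_i\Big).$$

Once the requirement is halved on $T$, no purchases are needed. Put $N=1+2\ell L\rho$ if $p=2$, and $N=1$ if $p=1$.

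**Lemma 5.6.** *There is a configuration $v'$ on $V$ with $v'_t\in K_{1/2}$ for $t\in T$, with $v'_i\in K$ for $i\notin T$, and with $\operatorname{Tr}(v,v')=O(LNW)$.*

We finish by merging. Order the pairs of sites by $w$, breaking ties in a fixed way. Let $\{t,\operatorname{nn}(t)\}$ be the first pair that contains $t$. Process the sites $t\in T$ in decreasing order of these pairs. If nothing has yet been merged into $t$, remove $t$ and merge it into $\operatorname{nn}(t)$. Let $S$ be the set of sites that remain.

**Lemma 5.7.** *If $W\le12Z_1$, then $S$ has a fractional assignment of cost $O(\gamma LNZ)$ whose count vectors all lie in $K$.*

**Algorithm 1: RoundOrCut**$(x,y)$

1. If $(x,y)$ violates a constraint of LP$(Z)$, return that constraint. Otherwise compute the sites.
2. If $z(V)<1/12$, test whether some configuration $v'$ on $V$ has all $v_i'\in K$ and $\operatorname{Tr}(v,v')\le Z_1$. If so, return $S=V$. If not, return the cut $\sum_iz_i(x')\ge1$.
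3. Solve the repair LP. If $W>12Z_1$, return the cut (4).
4. Compute $T$, merge, and return $S$.

**Algorithm 2: RobustSum**

1. Compute $S_0$. Let $w_{\min}$ and $w_{\max}$ be the extreme positive values of $w$.
2. For $Z=0$ and each $Z=2^iw_{\min}\le2nw_{\max}$ with $i\ge0$, run the ellipsoid method with Algorithm 1 as its oracle. Stop when the oracle returns a set $S$ or the method reports infeasibility.
3. For each returned $S$, find the cheapest fractional assignment with all count vectors in $K$, if there is one.
4. Round the cheapest of these assignments as in Appendix C.

**Theorem 5.8.** *For $(L,\gamma)$-truncatable constraints, RobustSum runs in polynomial time and returns a solution with at most $k$ centers that is feasible up to rounding. Its cost is $O(\gamma L)\,\mathrm{OPT}$ for $k$-median and $O(\gamma L^2\ell\rho)\,\mathrm{OPT}$ for $k$-means. In particular, for every matrix $A$ and every $b\ge0$, the $k$-median ratio is $O(L(A))$.*

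The last statement covers, for example, proportion bounds combined with a minimum cluster size. It also covers constraints on a fixed number of overlapping groups, if each membership pattern is treated as a color. For robust fairness we obtain our main result.

**Theorem 5.9.** *Robust fair $k$-median and $k$-means have deterministic polynomial-time algorithms that violate each inequality in (3) by less than 2. If the noise is nonzero, the output is $\lambda$-violating with $\lambda=2/m^-(\mathcal H)$. The ratios for $k$-median and $k$-means are, respectively,*

1. *$O(1)$ and $O(\ell/l_{\min})$ on aligned instances;*
2. *$O(\ell\nu^2)$ and $O(\ell^2\nu^3/l_{\min})$ when all noise parameters are positive;*
3. *$O(\ell^2Q)$ and $O(\ell^5Q^2/l_{\min})$ whenever the proportion bounds are multiples of $1/Q$.*

### 5.2 Failure of the Natural LP and of a Universal Constant

The cuts are necessary. The following theorem adapts a familiar example from lower-bounded clustering.

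**Theorem 5.10.** *For every integer $m\ge5$ there is a feasible two-color instance, with all noise parameters equal to $m$, for which LP$(20)$ is feasible but every solution that violates (3) by at most 2 costs at least $4m-10$.*

Some dependence on the constraints in Theorem 5.8 is also necessary. In contrast, when $b=0$ the set $S_0$ already gives an absolute constant for every $A$.

**Theorem 5.11.** *Suppose that $A$ and $b\ge0$ are part of the input. Unless P = NP, no polynomial-time algorithm always finds a solution that is feasible up to rounding and has $k$-median cost $o(\log\ell)\,\mathrm{OPT}$.*

## A Useful Facts

Consider finitely many items with two linear orders, called position and depth. A *rectangle* is the intersection of an interval of the position order with a prefix of the depth order.

**Fact A.1** (Asinowski et al., 2013). *For every integer $g\ge1$, one can find in polynomial time $g$ disjoint classes of items such that every rectangle with at least $3g-2$ items meets every class.*

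*Proof.* Insert the items by increasing depth into a list sorted by position. Maintain two invariants: every run of consecutive items that avoids a class has length at most $3g-3$, and any two items of one class have at least $g-1$ items between them.

An insertion may create a run of length $3g-2$ that avoids some class. The middle $g$ items of this run contain at most one item from each of the other $g-1$ classes, so one of them is unassigned. Put that item in the missing class. Doing this for each affected class restores the first invariant and preserves the second. ∎

**Fact A.2.** *Let $v$ be a configuration on $V$, and let $F$ be a flow with $v'=v+\partial F\ge0$. If $p=1$, then $\operatorname{Tr}(v,v')\le w(F)$. If $p=2$ and $\sum_jF_{ij}\le Nv_i$ for all $i$, where $N>1$, then $\operatorname{Tr}(v,v')\le4N\,w(F)$.*

*Proof.* For $p=1$, decompose the flow of each color into paths and cycles, and apply the triangle inequality to the paths.

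For $p=2$, put $\varepsilon_s=(1-1/N)^s$ and $v^{(s)}=\varepsilon_sv+(1-\varepsilon_s)v'$. The flow $(\varepsilon_s/N)F$ changes $v^{(s)}$ into $v^{(s+1)}$. Its outflow at $i$ is at most $\varepsilon_sv_i\le v_i^{(s)}$, so it extends to a transport plan by leaving the remaining mass in place. Also $\operatorname{Tr}(v^{(s)},v')\le\varepsilon_s\operatorname{Tr}(v,v')\to0$. Therefore
$$\operatorname{Tr}(v,v')^{1/2}\le\sum_{s\ge0}\big(\varepsilon_sw(F)/N\big)^{1/2}\le2N\big(w(F)/N\big)^{1/2}.\qquad∎$$

## B Omitted Proofs

### Proof of Proposition 4.1

Put $\underline v_h=l_hB+m_h^-$ and $\overline v_h=u_hB-m_h^+$. Some vector of size $B$ lies between $\underline v$ and $\overline v$, and
$$\eta_2(X)=\overline v(X)+\underline v(X^c)-B.$$
Also $l\le u$ and $l(\mathcal H)\le1\le u(\mathcal H)$. So on every instance,
$$\eta_1\text{ and }\eta_2\text{ are nondecreasing in }X,\text{ nonpositive at }\emptyset,\text{ and nonnegative at }\mathcal H.\tag{5}$$

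In case 1, (2) gives $m_1^+=m_2^-$ and $m_2^+=m_1^-$. Hence $\eta_2=B\eta_1$ on singletons.

In case 2 we may assume that some color has positive noise, since otherwise $\eta_2=0$. The two inequalities (3) for that color give $|v|\ge1/\varepsilon$, and $\bar r/\varepsilon$ is feasible. So $B=1/\varepsilon$ and $\underline v=\overline v=B\bar r$, which gives $\eta_2=0$.

In case 3, $\eta_1\ge0$ on singletons, and (2) gives the same for $\eta_2$. By (5), both are nonnegative on every nonempty set. ∎

### Proof of Lemma 5.1

Suppose that $\alpha$ attains the maximum defining $\sigma(\pi)$, that $0\le\alpha'\le\alpha$, and that $\Theta=A^{\mathsf T}\alpha'$. For $v\in K_{1-z}$ we have $b-Av\le zb$, so
$$\sigma(\pi)-\langle\pi,v\rangle=\langle\alpha,b-Av\rangle\le\sigma(\Theta)-\langle\Theta,v\rangle+z\langle\alpha-\alpha',b\rangle.\tag{6}$$

We next choose $\alpha$ continuously in $\pi$, following Walkup and Wets (1969). Number the rows and put $\tilde b_a=b_a-\varepsilon^a$. The polyhedron $\{v:Av\ge\tilde b\}$ is nonempty and contains no line. For small $\varepsilon>0$, each of its vertices has a set $J$ of exactly $\ell$ tight rows, and $A_J^{-1}b_J\in K$.

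Given $\pi\in\Pi$, take a vertex that minimizes $\langle\pi,\cdot\rangle$. By complementary slackness, the optimal multiplier vector for $\tilde b$ is unique. It is supported on $J$, where it equals $(A_J^{\mathsf T})^{-1}\pi$. Call it $\alpha(\pi)$. It is also optimal for $b$, because $A_J^{-1}b_J\in K$. The map $\alpha$ is linear on each of finitely many closed cones that cover the convex set $\Pi$. Hence it is $H$-Lipschitz, where $H=H(A)$.

Set $\Theta(\pi,r)=A^{\mathsf T}\min(\alpha(\pi),Hr\mathbf 1)$, $f_a=\alpha_a/H$, and $c_a=Hb_a$. Then (T1) holds with $L=L(A)$, (T3) is (6), and $\sum_ac_af_a=\sigma$. For $v\in K$ of size $B$, we have $\sum_ac_a\le H\sum_a(Av)_a\le L(A)B$. This proves (T2).

For robust fair constraints, each column of $A$ has absolute sum at most $2\ell+1$. It remains to show $H(A)=O(\ell Q)$. Let $A^{\mathsf T}\alpha=\pi$, where $\|\pi\|\le1$ and $\alpha$ is supported on a set $J$ of $\ell$ independent rows. Then
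$$\alpha_h^--\alpha_h^+=\pi_h-t,\qquad\text{where } t=\alpha_0-\sum_hl_h\alpha_h^-+\sum_hu_h\alpha_h^+.\tag{7}$$

Suppose first that $J$ has one row for each color. Then $t(1-\sum_hs_h)=-\sum_hs_h\pi_h$ for some $s_h\in\{l_h,u_h\}$. Independence gives $\sum_hs_h\ne1$, so $|t|\le\ell Q$.

Otherwise some color $g$ has no row in $J$. Then $t=\pi_g$, and all differences in (7) are at most 2 in absolute value. In this case $J$ contains either $a_0$ or one pair $\{a_h^-,a_h^+\}$. It contains only one of these, since each spans $\mathbf 1$. The one remaining unknown is found from the equation for $t$, by dividing by 1 or by $u_h-l_h\ge1/Q$.

In both cases $\|\alpha\|=O(\ell Q)$. ∎

### Proof of Lemma 5.2

**Optimal multipliers.** We have $a_h^-+a_h^+=(u_h-l_h)\mathbf 1$ and $m_h^-+m_h^+\le(u_h-l_h)B$. Weight shared by $a_h^-$ and $a_h^+$ can therefore be moved to $a_0$ without lowering $\langle b,\alpha\rangle$. So some optimal multiplier vector uses at most one row per color. By (7), its entries are $(\pi_h-t)_+$ on $a_h^-$, $(t-\pi_h)_+$ on $a_h^+$, and
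$$\omega(t)=t+\sum_hl_h(\pi_h-t)_+-\sum_hu_h(t-\pi_h)_+$$
on $a_0$. Conversely, every $t$ with $\omega(t)\ge0$ gives feasible multipliers. Hence $\sigma(\pi)=\max\{G(t):\omega(t)\ge0\}$, where
$$G(t)=B\omega(t)+\sum_hm_h^-(\pi_h-t)_++\sum_hm_h^+(t-\pi_h)_+.$$

Between breakpoints, the slopes of $\omega$ and $G$ are $-\eta_1(X)$ and $-\eta_2(X)$, where $X=\{h:\pi_h<t\}$. By (5), both functions are concave. They are maximized at $t_1$ and $t_2$ respectively, where
$$t_i=\min\Big\{\max_{h\in X}\pi_h\ :\ X\ne\emptyset,\ \eta_i(X)\ge0\Big\}.$$
On an aligned instance, we instead define $t_1=t_2$ by taking the minimum over the nonempty sets on which both $\eta_1$ and $\eta_2$ are nonnegative. On every other set both are nonpositive, so this point maximizes both functions. In either case, each $t_i$ is a coordinate of $\pi$ and is 1-Lipschitz in $\pi$.

Let $t^-=\min(t_1,t_2)$, $t^+=\max(t_1,t_2)$, and $\delta=t^+-t^-$. The set $\{t:\omega(t)\ge0\}$ is an interval that contains $t_1$. Its point $t^*$ nearest to $t_2$ is optimal, lies in $[t^-,t^+]$, and satisfies $\omega(t^*)=\omega(t_2)_+$. Split the multipliers at $t^*$ into outer parts
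$$\xi_0=\omega(t_2)_+,\qquad\xi_h^-=(\pi_h-t^+)_+,\qquad\xi_h^+=(t^--\pi_h)_+,$$
and inner parts
$$\mu_h^-=(\pi_h-t^*)_+-\xi_h^-,\qquad\mu_h^+=(t^*-\pi_h)_+-\xi_h^+.$$
The inner parts lie in $[0,\delta]$, and each color has at most one nonzero inner part. A color with $\pi_h=t^+$ has $\mu_h^-=t^+-t^*$, and a color with $\pi_h=t^-$ has $\mu_h^+=t^*-t^-$. Therefore
$$m_{\min}\,\delta\ \le\ \sum_{h,\pm}m_h^\pm\mu_h^\pm\ \le\ \ell m_{\max}\,\delta.\tag{8}$$

**Lipschitz bounds.** Put $\Lambda=1$ in the aligned case and $\Lambda=1+\nu$ otherwise. We claim that $u(\{h:\pi_h<t^+\})\le\Lambda$. The set $X$ of colors with $\pi_h<t_1$ has $\eta_1(X)\le0$, so $u(X)\le1$. This settles the aligned case. The set $X$ of colors with $\pi_h<t_2$ has $\eta_2(X)\le0$, so $\overline v(X)\le B$. Since $m^-(\mathcal H)\le B$, this gives $u(X)\le1+m^+(\mathcal H)/B\le1+\nu$.

Consider a sum $\sum_hu_hs_h$ in which each $s_h$ is $O(1)$-Lipschitz and vanishes unless $\pi_h<t^+$. This sum is $O(\Lambda)$-Lipschitz, because comparing two arguments involves only colors of total $u$-weight at most $2\Lambda$. Sums of $O(1)$-Lipschitz functions with weights $l_h$ are $O(1)$-Lipschitz, because $l(\mathcal H)\le1$.

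The functions $\xi_h^\pm$ and $\delta$ are 2-Lipschitz. By the previous paragraph, $\xi_0$ is $H$-Lipschitz for some $H=O(\Lambda)$. For the same reason, the vector
$$\zeta=\sum_{h,\pm}\mu_h^\pm a_h^\pm=\pi-\xi_0\mathbf 1-\sum_{h,\pm}\xi_h^\pm a_h^\pm$$
is $O(\Lambda)$-Lipschitz, by its second expression. Its first expression gives $\|\zeta\|=O(\Lambda\delta)$.

**Truncation.** We cap the outer parts one by one and scale the inner parts together. With $M=\max(\delta,2r)$ and $\theta=2r/M$, let
$$\Theta(\pi,r)=\min(\xi_0,Hr)\mathbf 1+\sum_{h,\pm}\min(\xi_h^\pm,2r)\,a_h^\pm+\theta\zeta.$$
Then $\|\Theta\|=O(\Lambda r)$, and the first two terms are $O(\Lambda)$-Lipschitz in $(\pi,r)$. For the last term, let primes denote values at a second argument. Then
$$\|\theta\zeta-\theta'\zeta'\|\le\|\zeta-\zeta'\|+O(\Lambda)\,M|\theta-\theta'|,\qquad M|\theta-\theta'|\le2|r-r'|+|M-M'|.$$
So (T1) holds with $L=O(\Lambda)$.

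Take the functions $\xi_0/H$, $\xi_h^\pm/2$, and $\delta/2$, with weights $HB$, $2m_h^\pm$, and $2\ell m_{\max}$. Since $(1-\theta)\delta=(\delta-2r)_+$, inequalities (6) and (8) give (T3).

The weighted sum of these functions is $B\xi_0+\sum_{h,\pm} m_h^\pm\xi_h^\pm+\ell m_{\max}\delta$. In the aligned case $\delta=0$, so this equals $\sigma(\pi)$. With positive noise it is at most $\ell\nu\,\sigma(\pi)$, by (8). Every noise parameter is at most $B$, so the weights sum to $O(\Lambda+\ell)B$. This proves (T2) with $L=O(\Lambda)$. ∎

### Proof of Lemma 5.3

Each point $j$ has a site $a(j)$ with $d(j,a(j))\le2R_j$ and $g_{a(j)}\le g_j$. Distinct sites $i,i'$ satisfy $d(i,i')>2\max(R_i,R_{i'})$.

(1) If $c$ is attached to $i'\ne i$, then $d(c,i)\ge d(i,i')/2$. So $w(c,i)>g_i/\beta$ and $w(c,i)\ge\Delta_i/4$. Averaging with the weights $x_{c,i}$ gives $z_i\le\beta$ and $z_i\Delta_i\le4g_i$. Next,
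$$\sum_{c\in S_0(i)}y_c\ge\sum_{c\in S_0(i)}x_{c,i}=1-z_i>0.$$
Thus $v_i\in K_{1-z_i}$. The disjoint sets $S_0(i)$ are nonempty, so $|V|\le k$.

(2) If $c\in S_0(i)$, then $d(j,i)\le d(j,c)+d(c,a(j))\le2d(j,c)+2R_j$. Hence
$$w(j,i)\le8w(j,c)+8g_j/\beta.\tag{9}$$
Since $\sum_jg_j\le Z$, the assignment $\bar x_{i,j}=\sum_{c\in S_0(i)}x_{c,j}$ costs at most $16Z/\beta$. Its count vectors are the $v_i$.

If $a(j)=i$, then $z_i\Delta_i\le4g_j$. Otherwise $\Delta_i\le w(i,a(j))\le2w(i,j)+8g_j/\beta$. In both cases $z_i\Delta_i\le2\beta w(i,j)+8g_j$. Summing with the weights $\bar x_{i,j}$ gives $\sum_iz_i|v_i|\Delta_i\le40Z$.

(3) Let $v_i^\circ$ be the total count vector that $x^\circ$ assigns to $S_0(i)$. If it is nonzero, it is a sum of vectors in $K$, so it lies in $K$. If it is zero, then $z_i(x^\circ)=1$. By (9), $\operatorname{Tr}(v^{\mathcal P},v^\circ)\le16Z/\beta$. The triangle inequality for $\operatorname{Tr}^{1/p}$ now gives $\operatorname{Tr}(v,v^\circ)\le64Z/\beta$. ∎

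### Proof of Lemma 5.4

Since $\sum_i\kappa_i\le2W$, the rounded coefficients in (4) sum to at most $3|V|$. Each $z(\mathcal B_i)$ is less than $1/12$, so $x$ violates (4).

Now let $Z\ge Z^\circ$. Let $F^\circ$ be the off-diagonal part of an optimal transport plan from $v$ to $v^\circ$. Let $T^\circ=\{i:z_i(x^\circ)=1\}$, and put
$$\theta_i=\min\{1,D(i,T^\circ)/r_i\},\qquad E=\{i:\theta_i<1\}=\{i:\mathcal B_i\cap T^\circ\ne\emptyset\},$$
where $D(i,\emptyset)=\infty$. Both $r_i$ and $\theta_ir_i$ are 1-Lipschitz with respect to $D$. Therefore
$$r_j|\theta_j-\theta_i|\le|\theta_jr_j-\theta_ir_i|+\theta_i|r_i-r_j|\le2w(i,j).\tag{10}$$

We build a repair that follows $(F,q)$ near $T^\circ$ and follows $F^\circ$ elsewhere:
$$F'_{ij}=\theta_iF^\circ_{ij}+(1-\theta_i)F_{ij},\qquad q'_j=(1-\theta_j)q_j+\sum_i(\theta_j-\theta_i)(F^\circ_{ij}-F_{ij}).$$
The outflow of $F'$ at $i$ is at most $v_i$, and direct substitution gives
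$$v_j+\partial_jF'+q'_j=\theta_jv_j^\circ+(1-\theta_j)(v_j+\partial_jF+q_j).$$
This vector lies in $K$, because $K$ is convex and $\theta_j=0$ whenever $v_j^\circ\notin K$. So $(F',q')$ is feasible for the repair LP.

By (10), the terms involving $F^\circ$ contribute at most $3w(F^\circ)\le3Z_1$ to its cost. The terms involving $q_j$ vanish unless $j\in E$, and those involving $F_{ij}$ vanish unless $i\in E$ or $j\in E$. By (10) again, these terms contribute at most $3\kappa(E)$. Optimality of $W$ gives $W\le3Z_1+3\kappa(E)$, so $\kappa(E)>W/4$.

For each $i\in E$ we have $\sum_{j\in\mathcal B_i}z_j(x^\circ)\ge1$. Hence $x^\circ$ satisfies (4). ∎

### Proof of Lemma 5.5

**Construction.** Scan the sites in nondecreasing order of $r_i$. Make $i$ a root unless an earlier root is within $D$-distance $2r_i$. Build a shortest-path forest from the set of roots, with edge lengths $w$. Each site $i$ has depth at most $2r_i$, so its root $a$ satisfies $r_a\le3r_i$. Distinct roots $a,a'$ are more than $2\max(r_a,r_{a'})$ apart. Hence the tree of $a$ contains every site within $D$-distance $r_a$ of $a$. Consequently,
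$$\text{in the tree containing }i,\text{ the sites of depth at most }3r_i\text{ have }z\text{-mass at least }1/12.\tag{11}$$

List the trees one after another, each in depth-first preorder. This is the position order. Replace each site $i$ by $\lfloor4|V|z_i/\beta\rfloor$ copies, break ties in both orders arbitrarily, and apply Fact A.1 with $g=|V|$. Give each copy of $i$ the price $|v_i|\Delta_i$. Let $T$ be the set of sites that have a copy in the cheapest class. Averaging over the classes gives the stated bound on the price of $T$.

A set of sites of $z$-mass at least $\beta$ has at least $3|V|$ copies. Therefore,
$$\text{if the sites in a position interval up to a given depth have }z\text{-mass at least }\beta,\text{ one of them is in }T.\tag{12}$$

**One level of $f$.** For $s\in\{2^i:i\in\mathbb Z\}$, let
$$V_s=\{i:2s\le f_i<4s,\ f_i>96r_i\}.$$
Each $i\in V_s$ has $3r_i<s/8$. Take a tree that meets $V_s$, and list its sites of depth at most $s/8$ by position. The list contains all sites of $V_s$ in that tree. By (11) and (12), it also contains a site of $T$.

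Divide the list into *pieces* of two kinds: single sites of $T$, and maximal runs of other sites. Each piece has $z$-mass at most $\beta$, by Lemma 5.3 and (12).

For each piece that meets $V_s$, choose a site $i\in V_s$ in it. If the piece is a site of $T$, let $t=i$. Otherwise let $t$ be a site of $T$ adjacent to the piece in the list. If $f_t\ge s$, charge the piece to $t$. Each $t$ is charged at most three times. If $f_t<s$, call the pair $(i,t)$ a *drop*. Let $n_s$ be the number of drops over all trees. Then
$$z(V_s)\le\beta\big(3\,|\{t\in T:f_t\ge s\}|+n_s\big).\tag{13}$$

**Counting drops.** The tree path of a drop $(i,t)$ has length at most $s/4$. It lies in the part of the depth-first walk between the first visits to $i$ and $t$. For fixed $s$, distinct drops use nonoverlapping parts of the walk. So each edge lies on at most two of these paths.

Let $f^{(s)}$ be $f$ clipped to the interval $[s,2s]$. It changes by $s$ between the ends of a drop. For a forest edge $e$ from a child $j$ to its parent $j'$, put
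$$\varepsilon_s(e)=\big(|f^{(s)}_j-f^{(s)}_{j'}|-2w(j,j')\big)_+.$$
These numbers sum to at least $s/2$ along each drop, so $sn_s\le4\sum_e\varepsilon_s(e)$. Since $\sum_s|f^{(s)}_j-f^{(s)}_{j'}|=|f_j-f_{j'}|$, we also have
$$\sum_s\varepsilon_s(e)\le\big(|f_j-f_{j'}|-2w(j,j')\big)_+\le\tau_j.$$
Each site is the child in at most one edge, so $\sum_ssn_s\le4\sum_j\tau_j$.

Finally, the powers of two that are at most $f_t$ sum to at most $2f_t$. With (13), this gives
$$\sum_iz_i(f_i-96r_i)_+\le\sum_s4s\,z(V_s)\le24\beta\sum_{t\in T}f_t+16\beta\sum_j\tau_j.\qquad∎$$

### Proof of Lemma 5.6

Put $\hat y_i=1/2$ for $i\in T$ and $\hat y_i=1$ otherwise. Consider the LP that minimizes $w(F')$ over flows with $v_i+\partial_iF'\in K_{\hat y_i}$ for all $i$. When $p=2$, add the constraints $\sum_jF'_{ij}\le Nv_i$. By Fact A.2, it suffices to show that this LP is feasible and has value at most $98LW$. Its dual has the zero solution, so it suffices to bound the value of every dual solution by $98LW$.

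A dual solution gives vectors $\pi_i\in\Pi$ and $\tau_i\in\mathbb R^\ell_{\ge0}$ with
$$\pi_j\le\pi_i+\tau_i+w(i,j)\mathbf 1\qquad\text{for all }i,j.\tag{14}$$
Here $\tau=0$ if $p=1$. The value of the solution is at most
$$J=\sum_i\big(\hat y_i\sigma(\pi_i)-\langle\pi_i,v_i\rangle\big)-N\sum_i\langle\tau_i,v_i\rangle.$$

**Smoothing.** Define $\hat\pi_j=\min_{i'}\big(\pi_{i'}+\tau_{i'}+2w(i',j)\mathbf 1\big)$. By (14), $\pi_{i'}+\tau_{i'}\ge\pi_i-w(i',i)\mathbf 1$. Together with (1), this gives, for all $i$ and $j$,
$$\pi_i-2w(i,j)\mathbf 1\ \le\ \hat\pi_j\ \le\ \pi_i+\tau_i+2w(i,j)\mathbf 1.$$
In particular, $\pi_i\le\hat\pi_i\le\pi_i+\tau_i$. So $\hat\pi_i\in\Pi$ and $\sigma(\hat\pi_i)\ge\sigma(\pi_i)$. It also follows that
$$\|\hat\pi_i-\hat\pi_j\|\le2w(i,j)+\|\tau_i\|.\tag{15}$$
Write $\psi_i(\pi)=\sigma(\pi)-\langle\pi,v_i\rangle$. Then
$$J\le\sum_i\psi_i(\hat\pi_i)-\frac12\sum_{t\in T}\sigma(\hat\pi_t)-(N-1)\sum_i\langle\tau_i,v_i\rangle.\tag{16}$$

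Let $\Theta_i=\Theta(\hat\pi_i,96r_i)$. Since $v_i\in K_{1-z_i}$, property (T3) gives
$$\psi_i(\hat\pi_i)\le\psi_i(\Theta_i)+z_i\sum_ac_a\big(f_a(\hat\pi_i)-96r_i\big)_+.\tag{17}$$

**The repair pays for the truncated prices.** By (T1) and (15),
$$\|\Theta_i\|\le96Lr_i,\qquad \|\Theta_i-\Theta_j\|\le L\big(98w(i,j)+\|\tau_i\|\big).$$
For the optimal repair $(F,q)$ we have $\sigma(\Theta_i)\le\langle\Theta_i,v_i+\partial_iF+q_i\rangle$ and $\sum_j|F_{ij}|\le|v_i|$. Therefore
$$\sum_i\psi_i(\Theta_i)\le\sum_{i,j}\langle\Theta_j-\Theta_i,F_{ij}\rangle+\sum_i\langle\Theta_i,q_i\rangle\le98LW+L\sum_i\|\tau_i\|\,|v_i|.\tag{18}$$

**The set $T$ pays for the rest.** By (15), Lemma 5.5 applies to each function $i\mapsto f_a(\hat\pi_i)$, with the numbers $\|\tau_i\|$. We use (T2), the identity $24\beta\gamma=1/2$, and the bound $|v_i|\ge(1-z_i)B\ge B/2$:
$$\begin{aligned}\sum_ac_a\sum_iz_i\big(f_a(\hat\pi_i)-96r_i\big)_+&\le24\beta\Big(\gamma\sum_{t\in T}\sigma(\hat\pi_t)+\ell LB\sum_i\|\tau_i\|\Big)\\&\le\frac12\sum_{t\in T}\sigma(\hat\pi_t)+\ell L\sum_i\|\tau_i\|\,|v_i|.\end{aligned}\tag{19}$$

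Combining (16)–(19) gives
$$J\le98LW+2\ell L\sum_i\|\tau_i\|\,|v_i|-(N-1)\sum_i\langle\tau_i,v_i\rangle.$$
If $p=1$, both sums vanish. If $p=2$, then $\|\tau_i\|\,|v_i|\le\rho\langle\tau_i,v_i\rangle$ and $N-1=2\ell L\rho$. In either case $J\le98LW$. ∎

### Proof of Lemma 5.7

Suppose that $t$ is merged into $t'=\operatorname{nn}(t)$. Then $t'$ is not removed later, since it has received a site. The pair $\{t',\operatorname{nn}(t')\}$ is no larger than $\{t,t'\}$ in the order. So $t'$ can have been processed earlier only if $\operatorname{nn}(t')=t$. Removing $t'$ at that time would have merged it into $t$, and then $t$ would have stayed. Hence $t'\in S$.

Apply the merges to the configuration $v'$ of Lemma 5.6, and call the result $v''$. Each site of $S$ either lies outside $T$ or receives another site. Since $K_{1/2}+K_{1/2}\subseteq K$ and $K+K_0\subseteq K$, we have $v_i''\in K$ for all $i\in S$.

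Take an optimal plan from $v$ to $v'$. For each removed site $t$, redirect the mass that ends at $t$ to $\operatorname{nn}(t)$. Mass that starts at $i\ne t$ now pays at most $2w(i,t)+2\Delta_t\le4w(i,t)$ per unit. At most $|v_t|$ units start at $t$, and they pay $\Delta_t$ each. By Lemmas 5.3, 5.5, and 5.6,
$$\operatorname{Tr}(v,v'')\le4\operatorname{Tr}(v,v')+\sum_{t\in T}|v_t|\Delta_t=O(LNW+Z/\beta).$$
Since $W=O(\gamma Z)$ and $\operatorname{Tr}(v^{\mathcal P},v)=O(\gamma Z)$, we obtain $\operatorname{Tr}(v^{\mathcal P},v'')=O(\gamma LNZ)$. ∎

### Proof of Theorem 5.8

Algorithm 1 runs in polynomial time. Each inequality that it returns is violated by the query point. Each is either a constraint of LP$(Z)$ or, after scaling by 4, has integer coefficients bounded by a polynomial in $k$. The encoding lengths are therefore polynomial and do not depend on the query. After polynomially many calls, the ellipsoid method either receives a set $S$ or establishes that the returned inequalities have no common solution (Grötschel et al., 1988, Chapter 6).

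One guess satisfies $Z^\circ\le Z\le2Z^\circ$. For this guess, the fixed integral solution satisfies every returned inequality. This follows from Lemma 5.3(3) for the cut in step 2, and from Lemma 5.4 for the cut in step 3. So a set $S$ is returned, and $|S|\le|V|\le k$.

This set has a fractional assignment of cost $O(\gamma LN)\,\mathrm{OPT}$ with all count vectors in $K$. This follows from Lemma 5.3(2) if $S$ comes from step 2, and from Lemma 5.7 if it comes from step 4. The rounding in Appendix C does not increase the cost. The last statement of the theorem follows from Lemma 5.1. ∎

### Proof of Theorem 5.9

Run RobustSum with $\gamma=1$. If all noise parameters are positive, run it also with $\gamma=\ell\nu$. Keep the cheapest output. Lemmas 5.1 and 5.2 and Theorem 5.8 give the ratios.

Each output cluster comes from a vector $v$ that satisfies (3). Rounding changes $v_h$ and $|v|$ by less than 1, so each inequality is violated by less than 2. The cluster has at least $\lfloor|v|\rfloor\ge m^-(\mathcal H)$ points. A recoloring in the uncertainty set lowers its count of color $h$ by at most $m_h^-$ and raises it by at most $m_h^+$. Dividing by the cluster size gives $\lambda=2/m^-(\mathcal H)$. ∎

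### Proof of Theorem 5.10

Let $k=2$, $l_h=1/4$, and $u_h=3/4$. Place $2m-5$ points of each color at each of two locations at distance 1. A single cluster containing all points is feasible. The set $S_0$ has one center at each location, since the unconstrained optimum is 0.

Set both variables $y_c$ to $y=1-10/(4m)\ge1/2$. Assign a fraction $y$ of each point to its own location and the rest to the other location. Each center receives $2my$ points of each color, so its count vector lies in $K_y$. The cost is $(8m-20)(1-y)\le20$.

Now consider a cluster of size $s$ that violates (3) by at most 2. Adding its two lower bounds gives $s\ge s/2+2m-4$, so $s\ge4m-8$. There are only $8m-20$ points, so only one cluster is nonempty. Its cost is at least $4m-10$. ∎

### Proof of Theorem 5.11

Minimum hitting set is NP-hard to approximate within a constant times the logarithm of the instance size (Raz and Safra, 1997). Take an instance with elements $1,\dots,s$ and nonempty sets $X_t$.

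Each element $i$ has two locations at distance 1. Locations of different elements are at distance $2s$. Let $k=2s$ and $M=8s$. For each set $X_t$, create a *key* color $t$ with $(2|X_t|-1)M$ points, placed at arbitrary locations. Let $J$ be $2s$ times the total number of keys, so that $J\ge8s^2$. For each element $i$, create a separate color $i$ with $J$ points at each of its two locations. The constraints are nonnegativity and
$$\frac{v_t}{M}+\frac1J\sum_{i\notin X_t}v_i\ \ge\ 1\qquad\text{for each set }X_t.$$

Given a hitting set $Y$, form one cluster for each element of $Y$ and two clusters for each other element. At most $2|X_t|-1$ clusters belong to elements of $X_t$, so each of them can receive $M$ keys of color $t$. The other clusters already satisfy constraint $t$. Assign the leftover keys arbitrarily. Moving the keys costs at most $J$ in total, so $\mathrm{OPT}\le J(|Y|+1)$.

Conversely, take a solution that is feasible up to rounding and has cost $Z$. If $Z\ge Js$, the set of all elements is a hitting set of size at most $Z/J$. Otherwise, let $Y$ be the set of elements that have a location at which no nonempty cluster is centered. Then $|Y|\le Z/J$.

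Suppose that $Y$ misses $X_t$. Choose one nonempty cluster at each of the $2|X_t|$ locations of the elements of $X_t$. For each of these clusters, the left side of constraint $t$ is at least $1-1/M-s/J\ge1-1/(4s)$. These values sum to at least $2|X_t|-1/2$, and the keys contribute at most $2|X_t|-1$. So at least $J/2$ points of elements outside $X_t$ travel a distance $2s$. This contradicts $Z<Js$, so $Y$ is a hitting set.

An $\alpha$-approximation therefore gives a $2\alpha$-approximation for hitting set. Since $\ell$ is the number of elements plus the number of sets, the theorem follows. ∎

## C MinCostFlow Rounding

This is the rounding of Bercea et al. (2019). Duppala et al. use it without costs.

Take a fractional assignment to $S$ with count vectors $v_i\in K$. Build a network in which each point $j$ supplies one unit, with the following arcs.

1. For each point $j$ and each $i\in S$, there is an arc from $j$ to a node $(i,\chi(j))$, with capacity 1 and cost $w(i,j)$.
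2. There is an arc from $(i,h)$ to $i$, with lower bound $\lfloor v_{i,h}\rfloor$ and upper bound $\lceil v_{i,h}\rceil$.
3. There is an arc from $i$ to the sink, with lower bound $\lfloor|v_i|\rfloor$ and upper bound $\lceil|v_i|\rceil$.

The fractional assignment is a feasible flow, and all bounds are integers. An integral flow of no greater cost can therefore be found in polynomial time. It defines an assignment that is feasible up to rounding.
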